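# The price of keeping the original scenarios in scenario reduction with respect to cell and rectangular discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract** Scenario reduction usually approximates a discrete probability distribution on $\mathbb R^s$ by reweighting $n$ of its own atoms. We ask how much accuracy is lost in comparison with $n$ freely placed atoms. The loss is known to be at most a factor of two for the Wasserstein metrics of order one and two, and there is none for the univariate Kolmogorov metric. For the cell and rectangular discrepancies in any fixed dimension $s\ge2$, we show that the worst-case factor is $n^{(s-1)/(2s-1)}$, up to powers of $\log n$. In the plane it lies between constant multiples of $n^{1/3}$ and $n^{1/3}\sqrt{\log n}$. If the selection may use $k\le n$ additional scenarios, the factor becomes $\min\{n^{(s-1)/(2s-1)},n/k\}$, again up to logarithms. A polynomial loss requires strongly unequal probabilities.

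**Keywords** Stochastic programming · Scenario reduction · Discrepancy · Kolmogorov metric · Schur polynomials

## 1 Introduction

The stability of chance constrained and mixed-integer stochastic programs is governed by discrepancy distances
$$\alpha_{\mathcal B}(P,Q):=\sup_{B\in\mathcal B}|P(B)-Q(B)|,$$
where $\mathcal B$ is a system of Borel subsets of $\mathbb R^s$. This led Henrion, Küchler and Römisch [7] to study scenario reduction for such distances. Their main example is the system $\mathcal B_{cell}$ of cells $[z]:=z+\mathbb R^s_-$, which yields the Kolmogorov metric. A close relative is the system $\mathcal B_{rect}$ of closed rectangles.

Let $P=\sum_{i=1}^Np_i\delta_{\xi^i}$ have distinct scenarios $\xi^i$ with probabilities $p_i>0$. For the cell discrepancy, the problem of [7] is to find a probability measure $Q$ attaining
$$\Delta_n(P):=\min\{\alpha_{\mathcal B_{cell}}(P,Q)\mid \#\operatorname{supp}Q\le n,\ \operatorname{supp}Q\subseteq\operatorname{supp}P\}.\tag{1}$$
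The discrepancy estimates that motivate (1) do not require the inclusion of supports. Dropping it gives the *free* problem
$$\Delta_n^*(P):=\inf\{\alpha_{\mathcal B_{cell}}(P,Q)\mid \#\operatorname{supp}Q\le n\}.\tag{2}$$
Both kinds of approximation appear in the last experiment of [7]. There, a forward selection of original scenarios competes with optimally reweighted Halton points, and neither wins consistently. This suggests the question of the present paper: *how much better than (1) can (2) be?*

To allow the selection a larger budget as well, we put, for integers $n\ge1$ and $0\le k\le n$,
$$\rho_s(n,k):=\sup\left\{\frac{\Delta_{n+k}(P)}{\Delta_n^*(P)}\ \Big|\ n<\#\operatorname{supp}P<\infty\right\}.\tag{3}$$

The closest earlier results give constant factors. Rujeerapaiboon, Schindler, Kuhn and Wiesemann [10] made the same comparison for Wasserstein metrics and empirical distributions, under the names of discrete and continuous scenario reduction. They obtained the essentially sharp factors $2$ and $\sqrt2$ for orders one and two, respectively. For the Kolmogorov metric on the line, Cohen, Fried and Weiss [4, Lemma 2] showed that $\rho_1(n,0)=1$. For $s\ge2$, the arguments behind [7, Proposition 2.1 and Theorem 2.1] yield $\rho_s(n,0)\le2^sn$. We are not aware of a better upper bound, or of a lower bound that grows with $n$.

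Throughout, $s\ge2$ is fixed, and $c,C$ denote positive constants that depend only on $s$ and may change from line to line. With
$$\theta:=\frac{s-1}{2s-1},\qquad \Lambda(n):=(1+\ln n)^{s-1/2},$$
our result reads
$$c\min\left\{\Big(\frac n{\Lambda(n)^2}\Big)^{\theta},\frac n{k\Lambda(n)}\right\}\le\rho_s(n,k)\le C\min\left\{\big(n\Lambda(n)\big)^\theta,\frac{n\Lambda(n)}k\right\}.\tag{4}$$
Terms with $k=0$ in the denominator are read as $+\infty$. For $s=2$, the lower bound holds without the factors $\Lambda(n)$.

All measures below have finite support. We write $|\mu|$ for the total mass of a nonnegative measure and $\|\mu\|:=\sup_z|\mu([z])|$ for a signed one. Inclusion and exclusion gives
$$|\mu(B)|\le2^s\|\mu\|\qquad(B\in\mathcal B_{rect}),\tag{5}$$
in particular for singletons. Hence the denominator in (3) is positive. Moreover, $\alpha_{\mathcal B_{cell}}\le\alpha_{\mathcal B_{rect}}\le2^s\alpha_{\mathcal B_{cell}}$, so (4) holds for the rectangular discrepancy too.

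The upper bound is proved in Sect. 2 by balancing two ways of converting a free solution into a selection. In Sect. 3, we construct distributions for which no conversion does essentially better. Sect. 4 collects some consequences.

## 2 Upper bounds

### 2.1 Thinning of a discrete measure

We use the following theorem of Nikolov [9, Theorem 1]: any $u$ distinct points in $\mathbb R^s$ can be given signs $\pm1$ such that the sum of the signs in every cell has absolute value at most $C\Lambda(u)$.

The passage from signs to approximating measures is the transference principle, which goes back to Beck [2]; see [1] for general measures. We include the argument because the location of the atoms matters here.

**Lemma 2.1** *Let $\mu$ be a nonnegative measure and $r\ge1$ an integer. Then there is a nonnegative measure $\mu'$ with at most $r$ atoms such that*
$$\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu,\qquad|\mu'|=|\mu|,\qquad\|\mu-\mu'\|\le C|\mu|\frac{\Lambda(r)}r.$$

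*Proof* We may assume $|\mu|=1$. For large $J$, there is a list of $r2^J$ points of $\operatorname{supp}\mu$, with repetitions, whose empirical measure is within $1/r$ of $\mu$.

Consider any list of even length $u$. Pair off equal points with opposite signs, and apply Nikolov's theorem to the distinct points that remain. All cell sums are then at most $D:=C\Lambda(u)$ in absolute value. Some cell contains the whole list, so changing at most $D/2$ signs makes exactly half of them positive. The cell sums are now bounded by $2D$. Passing to the positive half therefore changes the empirical measure by at most $2D/u$ in norm.

After $J$ such halvings, $r$ points remain. Since $\Lambda(r2^j)\le(1+j)^s\Lambda(r)$, the total error is at most
$$\frac1r+C\sum_{j\ge1}\frac{\Lambda(r2^j)}{r2^j}\le C\frac{\Lambda(r)}r.\qquad\square$$

### 2.2 Conversion of a free solution

If a free solution has few new scenarios, they can be moved into the original support at small cost. If it has many, deleting them releases a large budget for approximating the scenarios that it discarded.

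**Proposition 2.1** *Let $n<N$, and let $Q$ be a probability measure with at most $n$ atoms, exactly $m$ of which lie outside $\operatorname{supp}P$. Put $\varepsilon:=\alpha_{\mathcal B_{rect}}(P,Q)$. Then:*

1. $\Delta_n(P)\le(1+2s\,m^{1-1/s})\,\varepsilon$.
2. $\Delta_{n+k}(P)\le C\,\dfrac{n\Lambda(m+k)}{m+k}\,\varepsilon$ *for every integer $k\ge0$ with $m+k\ge1$.*

*Proof* The set $H:=\operatorname{supp}P\cap\operatorname{supp}Q$ has at most $n-m$ elements. Let $\nu$ be the restriction of $Q$ to the complement of $\operatorname{supp}P$. Singletons are rectangles, so $|\nu|\le m\varepsilon$.

Assertion 1 is trivial for $m=0$. If $m\ge1$ and $|\nu|\le\varepsilon$, it follows by moving all of $\nu$ to one original scenario. Otherwise, let $K\ge1$ be the largest integer with $K^s<|\nu|/\varepsilon$. Then
$$K^s<m,\qquad 2K\ge(|\nu|/\varepsilon)^{1/s}.$$

We split $\nu$ one coordinate at a time, in the manner of multidimensional search trees [3]. Sort its atoms by the first coordinate and cut the list into $K$ consecutive parts of equal mass, dividing atoms between neighbouring parts where necessary. Cut each part in the same way by the second coordinate, and so on.

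To a part created at stage $j$, assign the smallest closed interval containing the $j$th coordinates of its atoms. The $K$ parts of a common parent have intervals $[u_i,v_i]$ with $v_i\le u_{i+1}$. After $s$ stages, $\nu$ is a sum of $K^s$ measures $\nu_a$, each of mass $|\nu|/K^s>\varepsilon$. The measure $\nu_a$ is concentrated on a rectangle $B_a$, namely the product of the intervals of the $s$ nested parts leading to it.

Since $P(B_a)\ge Q(B_a)-\varepsilon>0$, every $B_a$ contains an original scenario. Move $\nu_a$ to such a scenario. This turns $Q$ into a measure $Q'$ that is feasible in (1).

The move of $\nu_a$ affects a cell $[z]$ only if $B_a$ meets $[z]$ without being contained in it. In that case, for some $j$, the $j$th interval $[u,v]$ of $B_a$ satisfies $u\le z_j<v$. At most one of the $K$ parts of a common parent has this property. Hence at most $sK^{s-1}$ moves affect $[z]$, and
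$$\|Q-Q'\|\le\frac{s|\nu|}K\le2s\varepsilon\,(|\nu|/\varepsilon)^{1-1/s}\le2s\varepsilon\,m^{1-1/s}.$$
This proves assertion 1.

For assertion 2, let $\tau$ be the restriction of $P$ to the complement of $H$. Summing over singletons, as in [7, Theorem 2.1], we obtain
$$|\tau|=\sum_{x\in\operatorname{supp}Q}\big(Q(\{x\})-P(\{x\})\big)\le n\varepsilon.\tag{6}$$
Keep $P$ unchanged on $H$, and apply Lemma 2.1 to $\tau$ with $r=m+k$. The resulting probability measure has at most $n+k$ atoms, all in $\operatorname{supp}P$, and has the asserted error. $\square$

**Theorem 2.1** *For $s\ge2$ and $0\le k\le n$,*
$$\rho_s(n,k)\le C\min\left\{\big(n\Lambda(n)\big)^\theta,\ \frac{n\Lambda(n)}k\right\}.$$

*Proof* Let $Q$, $m$ and $\varepsilon$ be as in Proposition 2.1, and note that $(1-\theta)(1-1/s)=\theta$. If $m\le(n\Lambda(n))^{1-\theta}$, use assertion 1. Otherwise, use assertion 2 with $k=0$. In either case,
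$$\Delta_{n+k}(P)\le\Delta_n(P)\le C(n\Lambda(n))^\theta\varepsilon.$$
For $k\ge1$, assertion 2 and $m+k\le2n$ also give $\Delta_{n+k}(P)\le Cn\Lambda(n)\varepsilon/k$. It remains to use $\varepsilon\le2^s\|P-Q\|$ and to take the infimum over $Q$. $\square$

The loss is much smaller when the probabilities are of comparable size.

**Corollary 2.1** *For $n<N$,*
$$\Delta_n(P)\le C\Lambda(n)\,\frac{\max_ip_i}{\min_ip_i}\,\Delta_n^*(P).$$

*Proof* Any $Q$ with at most $n$ atoms misses at least $N-n\ge1$ scenarios. Thus $\varepsilon\ge\min_ip_i$ and, by (6), $n\varepsilon\ge(N-n)\min_ip_i$. It follows that
$$2n\varepsilon\ge N\min_ip_i\ge\frac{\min_ip_i}{\max_ip_i}.$$
Lemma 2.1 gives $\Delta_n(P)\le C\Lambda(n)/n$, and the assertion follows. $\square$

## 3 Lower bounds

### 3.1 Switches

We look for a configuration in which a large mass $\tau$ of original scenarios can be exchanged for two things: additional mass $h$ on scenarios that must be kept anyway, and a small mass $\nu$ placed freely. The exchange should preserve the mass of every line parallel to a coordinate axis. Signed measures with vanishing line sums are known in discrete tomography as switching components [6]. We need ones with a particular sign pattern.

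**Definition 3.1** Let $L\ge2$ be an integer and $M:=2s^{s+1}L$. A *switch of length $L$* consists of nonnegative measures $\tau,h,\nu$ on $\{0,\dots,M-1\}^s$ and a *level function*
$$\ell(x)=\ell_0-x_1-\dots-x_s,\qquad\ell_0\in\{0,\dots,sM\},$$
with the following properties.

(i) The signed measure $\sigma:=\tau-h-\nu$ has total mass zero on every line parallel to a coordinate axis, and $\|\sigma\|\le2^s$.

(ii) The measure $h$ is concentrated on $\{\ell=0\}$. Moreover, $|h|\le2^sL$ and $|\nu|\le2$.

(iii) The measure $\tau$ is concentrated on $\{\ell=1\}\cup\{\ell<0\}$, each of its atoms has mass at most $2^s$, and $\int\ell\,d\tau\ge L/2$.

*Example 3.1* For $s=2$, take $\ell_0=L$ and the staircase
$$\tau=\sum_{i=0}^{L-1}\delta_{(i,L-1-i)},\qquad h=\sum_{i=1}^{L-1}\delta_{(i,L-i)},\qquad\nu=\delta_{(0,0)}.$$
Every occupied row or column contains one atom of $\tau$ and one atom of $h+\nu$. For $z\in\mathbb Z^2$, we have $\sigma([z])=-1$ if $z\ge0$ and $z_1+z_2\le L-2$, and $\sigma([z])=0$ otherwise. Since $\ell=1$ on the support of $\tau$ and $\ell=0$ on that of $h$, this is a switch. Here $h$ has $L-1$ atoms and $\nu$ has one.

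In higher dimensions, the staircase is replaced by an alternating sum of Schur polynomials. We defer this construction to the Appendix.

**Proposition 3.1** *A switch of length $L$ exists for all $s\ge2$ and $L\ge2$.*

### 3.2 Construction of the original distribution

We place copies of a switch on a grid. The errors of the free solution do not accumulate across the copies. A selection, on the other hand, must spend most of its budget on heavy scenarios of level zero. It then either overloads one of its remaining atoms or distorts a marginal distribution.

**Theorem 3.1** *Let $s\ge2$ and $0\le k\le n$. Put $b:=1$ if $s=2$, and $b:=\lceil\Lambda(n)\rceil$ if $s\ge3$. Then*
$$\rho_s(n,k)\ge c\min\left\{\Big(\frac n{b^2}\Big)^\theta,\ \frac n{bk}\right\}.$$

*Proof* Denote the minimum by $R$. First let $P$ be uniform on the points $(j,0,\dots,0)$, $j=1,\dots,4n$. Merging groups of four consecutive points shows that $\Delta_n^*(P)\le1/n$, while (5) gives $\Delta_{n+k}(P)\ge2^{-s}/(4n)$. Hence $\rho_s(n,k)\ge2^{-s-2}$. We may therefore assume $R\ge R_0$, where $R_0\ge2^{s+2}$ is a sufficiently large constant depending only on $s$.

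*Parameters.* Put
$$K:=\lceil R^{1/(s-1)}\rceil,\qquad m:=bK^s,\qquad L:=\lfloor n/m\rfloor-1.$$
From $K\le2R^{1/(s-1)}$ and $R^{(2s-1)/(s-1)}\le n/b^2$, we get $n/(bm)\ge2^{-s}R\ge4$. Thus $L\ge n/(2m)\ge2$, so that $K^sL\ge n/(2b)$. Together with $kR\le n/b$, this yields
$$mL\le n-m,\qquad m+k\le2^{s+2}\,\frac{K^sL}R,\qquad KL\le\frac{K^sL}R.\tag{7}$$

*The grid.* Take a switch of length $L$, using Example 3.1 if $s=2$. Let $\bar\tau,\bar h,\bar\nu$ be the sums of the translates of $\tau,h,\nu$ by the vectors $Ma$, $a\in\{0,\dots,K-1\}^s$.

We have $\sigma([z])=0$ unless $z\in[0,M)^s$. Indeed, if some $z_i<0$, the cell misses the support of $\sigma$. If some $z_i\ge M$, then $\sigma([z])$ is a sum of complete line sums in direction $i$. Consequently, at most one translate of $\sigma$ contributes to any given cell, and
$$\|\bar\tau-\bar h-\bar\nu\|\le2^s.$$

Next we replace $\bar h$ and $\bar\nu$ by measures $h'$ and $\nu'$ with at most $mL$ and $m$ atoms, respectively. For $s=2$, no change is needed. For $s\ge3$, we apply Lemma 2.1. Since $|\bar h|\le2^sK^sL$, $|\bar\nu|\le2K^s$ and $mL\le n$, both errors are at most $C\Lambda(n)/b\le C$. In all cases,
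$$\operatorname{supp}h'\subseteq\operatorname{supp}\bar h,\qquad|\bar\tau|=|h'|+|\nu'|,\qquad\|\bar\tau-h'-\nu'\|\le C.\tag{8}$$

*A test function.* Define $g(u):=\ell_0/s-(u\bmod M)$ for $u=0,\dots,KM-1$, and $g(u):=0$ for all other integers. Put
$$f(x):=g(x_1)+\dots+g(x_s)\qquad(x\in\mathbb Z^s).$$
On each copy of the switch, $f$ coincides with the translated level function. Since $|g|\le M$, we have $\sum_u|g(u)-g(u+1)|\le4KM$. For any signed measure $\mu$ on $\mathbb Z^s$, summation by parts gives
$$\left|\int f\,d\mu\right|=\left|\sum_{i=1}^s\sum_{u\in\mathbb Z}\big(g(u)-g(u+1)\big)\,\mu(\{x\mid x_i\le u\})\right|\le4sKM\,\|\mu\|.\tag{9}$$
The last step uses that $\{x\mid x_i\le u\}$ agrees with a cell on the finite support of $\mu$.

*The distribution and a free solution.* By (7), we can enlarge $\operatorname{supp}h'$ to a set $H$ of exactly $n-m$ points by adding points $(-j,\dots,-j)$, $j\ge1$. The function $f$ vanishes on $H$ and at no point of $\operatorname{supp}\bar\tau$, so these sets are disjoint. Put
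$$\tilde P:=\bar\tau+R\sum_{x\in H}\delta_x,\qquad\tilde Q:=h'+\nu'+R\sum_{x\in H}\delta_x.$$
By (8), both measures have the same mass $Z$. Since $\tilde Q$ has at most $n$ atoms, the probability measure $P:=\tilde P/Z$ satisfies
$$\Delta_n^*(P)\le C/Z.\tag{10}$$

*The error of a selection.* Let $Q$ be any probability measure on $\operatorname{supp}P$ with at most $n+k$ atoms, and put $E:=\|\tilde P-ZQ\|$. We claim that $E\ge cR$, and may assume $2^sE<R$.

By (5), $\tilde P$ and $ZQ$ differ by at most $2^sE$ at each point. Every point of $H$ is therefore an atom of $Q$. This leaves at most $m+k$ atoms in $\operatorname{supp}\bar\tau$. By property (iii), each of them has $ZQ$-mass at most $2^s(1+E)$, and $f\le1$ there. Hence
$$\int f\,d(ZQ)\le2^s(m+k)(1+E),\qquad\text{whereas}\qquad\int f\,d\tilde P\ge\frac{K^sL}2.$$
Using (9), $M=2s^{s+1}L$ and (7), we obtain
$$\frac{K^sL}2\le4sKME+2^s(m+k)(1+E)\le C\,\frac{K^sL}R\,(1+E).$$
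Thus $1+E\ge R/(2C)$, which proves the claim if $R_0$ is large enough.

It follows that $\Delta_{n+k}(P)\ge cR/Z>0$. In particular, $P$ has more than $n$ atoms and is admissible in (3). Comparison with (10) completes the proof. $\square$

## 4 Consequences and open cases

Theorems 2.1 and 3.1 together give (4). Since $\Lambda(n)^\theta=(1+\ln n)^{(s-1)/2}$, the following special cases are immediate.

**Corollary 4.1** *Let $s\ge2$ be fixed. For the cell discrepancy, and likewise for the rectangular discrepancy:*

1. *With equal budgets,*
$$c\,n^{\frac{s-1}{2s-1}}(1+\ln n)^{-(s-1)}\le\rho_s(n,0)\le C\,n^{\frac{s-1}{2s-1}}(1+\ln n)^{\frac{s-1}2}.$$
2. *In the plane, $c\,n^{1/3}\le\rho_2(n,0)\le C\,n^{1/3}\sqrt{1+\ln n}$.*
3. *For $0\le\beta\le1$,*
$$\lim_{n\to\infty}\frac{\ln\rho_s(n,\lfloor n^\beta\rfloor)}{\ln n}=\min\left\{\frac{s-1}{2s-1},\ 1-\beta\right\}.$$

Including the univariate result of [4], the exponents in dimensions $1,2,3,4,\dots$ are $0,\frac13,\frac25,\frac37,\dots$. Up to $n^{s/(2s-1)}$ additional scenarios do not lower the exponent. Increasing the budget by any fixed percentage, however, reduces the loss to $O(\Lambda(n))$.

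*Remark 4.1* The distributions of Theorem 3.1 are worst cases, and by Corollary 2.1 their unequal probabilities are unavoidable. The proof of Theorem 3.1 works for every $R$ between $R_0$ and the stated minimum. For $s=2$, it produces just two different probabilities, with ratio $R$. In the plane, Corollary 2.1 is therefore sharp up to the factor $\Lambda(n)$ for probability ratios between $R_0$ and $n^{1/3}$.

*Remark 4.2* We have not determined the logarithmic factor in $\rho_s(n,0)$. According to the recent preprints [11, 12], Nikolov's bound has the optimal order, so a better general bound for signs would not close the gap. Our results do not cover the polyhedral and convex set discrepancies of [7]. For the closed set discrepancy there is no loss, because moving mass from outside $\operatorname{supp}P$ into it cannot increase the total variation distance.

## Appendix

*Proof of Proposition 3.1* Put $A:=2s^s$, so that $M=sAL$. The switch will occupy the $s+1$ levels
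$$t_0:=L,\qquad t_1:=1,\qquad t_2:=0,\qquad t_j:=-(j-2)AL\quad(3\le j\le s).$$
Let $d_j:=t_j-t_s$, so that $d_0>\dots>d_s=0$. For $y=(y_1,\dots,y_s)$, define
$$V(y):=\prod_{i<r}(y_i-y_r),\qquad S_j(y):=\frac{\det\big(y_i^{d_r}\big)_{1\le i\le s,\ r\in\{0,\dots,s\}\setminus\{j\}}}{V(y)}\qquad(j=0,\dots,s).$$

The $S_j$ are Schur polynomials. We use their classical properties [8, Sects. I.3 and I.5]: $S_j$ has nonnegative coefficients, is homogeneous of degree $\sum_{r\ne j}d_r-\binom s2$, has degree at most $d_0$ in each variable, and satisfies
$$S_j(1,\dots,1)=\frac{\prod_{i<r,\ i,r\ne j}(d_i-d_r)}{\prod_{1\le i<r\le s}(r-i)}.\tag{11}$$
Alternating sums of the kind used below are known from the equivariant pure resolutions of Eisenbud, Fløystad and Weyman [5]. We need only the underlying determinant identity.

*The measures.* Let $\sigma_j$ be the measure whose mass at $x$ is the coefficient of $y_1^{x_1}\cdots y_s^{x_s}$ in
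$$\frac{U(y)S_j(y)}{S_0(1,\dots,1)},\qquad\text{where}\qquad U(y):=\frac1L\sum_{r=0}^{L-1}y_1^ry_2^{L-1-r}.$$
Since $d_0+L=2L+(s-2)AL\le M$, these nonnegative measures are supported in $\{0,\dots,M-1\}^s$. Let $\ell_0$ be the degree of $US_2$. Then $0\le\ell_0\le sM$, and $\ell=d_j-d_2=t_j$ on the support of $\sigma_j$. We put
$$\tau:=\sum_{j\text{ odd}}\sigma_j,\qquad h:=\sigma_2,\qquad\nu:=\sum_{j\text{ even},\ j\ne2}\sigma_j.$$
The measures $h$ and $\tau$ lie on the levels required in (ii) and (iii).

*Line sums.* Consider the determinant of order $s+1$ whose first row is $(1,\dots,1)$ and whose other rows are $(y_i^{d_0},\dots,y_i^{d_s})$, $i=1,\dots,s$. Expansion along the first row gives
$$V(y)\sum_{j=0}^s(-1)^jS_j(y).$$
The determinant vanishes on each hyperplane $y_i=1$, and $V$ does not vanish identically there. Hence the alternating sum vanishes on these hyperplanes, and so does the generating polynomial of $\sigma=-\sum_j(-1)^j\sigma_j$. Setting $y_i=1$ in a generating polynomial adds its coefficients along the lines in direction $i$. Thus all these line sums of $\sigma$ are zero.

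*Masses.* By (11),
$$|\sigma_j|=\frac{\pi_0}{\pi_j},\qquad\text{where}\qquad\pi_j:=\prod_{i\ne j}|t_i-t_j|.$$
Therefore $|\sigma_0|=1$ and
$$|\sigma_1|=L\prod_{r=1}^{s-2}\frac{L+rAL}{1+rAL}\in[L,2^{s-2}L],\qquad|\sigma_2|=(L-1)\prod_{r=1}^{s-2}\Big(1+\frac1{rA}\Big)\le2^{s-2}L.$$
For $j\ge3$, every other level is at distance at least $AL$ from $t_j$, so $\pi_j\ge(AL)^s$. As $\pi_0\le L^2(sAL)^{s-2}$, we get $|\sigma_j|\le s^{s-2}A^{-2}$. Since $|t_j|\le sAL$,
$$\sum_{j\ge3}|\sigma_j|\le1,\qquad\sum_{j\ge3}|t_j|\,|\sigma_j|\le\frac{s^sL}A=\frac L2.\tag{12}$$
This proves (ii). It also gives $\int\ell\,d\tau\ge|\sigma_1|-L/2\ge L/2$.

Because of the factor $U$, the measure $\sigma_1$ is an average of $L$ translates of one measure, and the translation vectors have distinct first coordinates. Hence
$$\sigma_1(\{x\mid x_1=u\})\le|\sigma_1|/L\le2^{s-2}\qquad(u\in\mathbb Z).\tag{13}$$
By (12) and (13), every atom of $\tau$ has mass at most $2^{s-2}$. This completes (iii).

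*The norm of $\sigma$.* Let $e_1$ be the first unit vector. The map $x\mapsto x+\ell(x)e_1$ is constant on each line in direction $e_1$. Since the line sums of $\sigma$ vanish,
$$\sigma([z])=\int\Big(\mathbf 1_{[z]}(x)-\mathbf 1_{[z]}\big(x+\ell(x)e_1\big)\Big)\,d\sigma(x).$$
The integrand has absolute value at most one and vanishes on level $0$. On level $1$, it vanishes unless $x_1=\lfloor z_1\rfloor$, so this level contributes at most $2^{s-2}$ by (13). The measures $\sigma_j$ with $j\ne1,2$ have total mass at most $2$ by (12). Thus $\|\sigma\|\le2^{s-2}+2\le2^s$, which completes (i). $\square$
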